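# A Short Existence Proof for Vector Implicit Complementarity Problems on Galerkin Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give one short proof of the two theorems of Fu and Wang on weakly efficient and strong solutions of vector implicit complementarity problems on Galerkin cones, under their continuity, sign and coercivity assumptions. It uses finite covers and one application of Brouwer's theorem. The graph that defines the ordering is required to be sequentially closed for weak convergence in the first variable, as the original proof also requires. Norm closedness suffices if the subcones cover the cone. An example shows that both statements are false if the subcones are only dense and the graph is only norm closed.

**Keywords:** vector implicit complementarity problem; variable ordering; Galerkin cone; Brouwer fixed point theorem

**MR(2020) Subject Classification:** 90C33; 49J40

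## 0 Introduction

Let $X$ and $Y\neq\{0\}$ be real Banach spaces, and let $K\subseteq X$ be a closed convex cone. All cones contain the origin. To each $x\in K$ is assigned a pointed closed convex cone $C(x)\subseteq Y$ with nonempty interior. Given $T:K\to L(X,Y)$ and $g:K\to K$, write
$$f(x,y)=\langle T(x),y-g(x)\rangle,\qquad W(x)=Y\setminus(-\operatorname{int}C(x)),$$
where $\langle\ell,y\rangle$ is the value of the operator $\ell$ at $y$. Put $B_\rho=\{x\in X:\|x\|\le\rho\}$, and let $\operatorname{Co}$ denote the convex hull.

The weak and strong Vector Implicit Complementarity Problems (VICP) ask for $x\in K$ with

(WVICP) $\quad\langle T(x),g(x)\rangle\notin\operatorname{int}C(x)$ and $\langle T(x),y\rangle\notin-\operatorname{int}C(x)$ for all $y\in K$;

(SVICP) $\quad\langle T(x),g(x)\rangle=0$ and $\langle T(x),y\rangle\in C(x)$ for all $y\in K$.

The associated Vector Variational Inequalities (VVI) ask for $x\in K$ with

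(WVVI) $\quad f(x,y)\in W(x)$ for all $y\in K$;

(SVVI) $\quad f(x,y)\in C(x)$ for all $y\in K$.

Isac and Goeleven [7] treated the scalar case $C(x)=[0,+\infty)$ on Galerkin cones. The vector theorems are due to Fu and Wang [6, Theorems 4.2 and 5.2], whose proofs have three stages. They first solve the inequalities on compact sets, using Browder's theorem [2] for (WVVI) and the Fan–KKM theorem [5] for (SVVI). A limit of these solutions then handles locally compact cones. A second limit, together with a theorem on convergent projections onto the subcones, handles Galerkin cones.

We replace these stages, for both problems, by a single covering argument (Theorem 3.1). If there is no solution in $K\cap B_r$, finitely many vectors $y$ already show this. They lie in one compact ball of one subcone, where Brouwer's theorem gives a contradiction. No approximate solutions or projections are needed.

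The ingredients are classical. The partition of unity argument is Browder's [2]. Reduction to finite dimensions through the finite intersection property is familiar from [1, 3, 5], and the passage from variational inequalities to complementarity goes back to Karamardian [9]. The closest argument we know is László's [10, Theorem 3.1], which uses a cover indexed by a dense set of test vectors, for a compact domain and a fixed cone. His noncompact versions [10, Theorems 3.3 and 3.5] assume coercivity at every point of $K$ outside a compact set or a ball. Here coercivity is available only on the subcones.

Two terms in [6] need to be made precise. The covering condition in [6, Definition 1.4] may be taken literally, as $K=\bigcup_nK_n$, or as density of the union, which the remark there on separable spaces requires. Also, a "closed" graph may refer to the norm or to the weak topology of $X$; the proof of [6, Theorem 4.2] applies closedness to a sequence that converges only weakly in $X$. We settle all four readings of the two theorems.

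| | Graph sequentially closed, weak × norm | Graph closed, norm × norm |
|---|---|---|
| $\bigcup_nK_n=K$ | true (Section 4) | true (Section 4) |
| $\bigcup_nK_n$ dense in $K$ | true (Section 4) | false (Section 5) |

Section 5 plays no part in the existence proof.

## 1 Preliminaries

We fix the terminology and list the facts to be used.

**Definition 1.1** $K(K_n)_{n\in\mathbb N}$ is a *Galerkin cone* if $K_1\subseteq K_2\subseteq\cdots$ are locally compact convex subcones of $K$ whose union is dense in $K$.

Each $K_n\cap B_\rho$ is then compact: for small $\rho$ by local compactness at $0$, and for all $\rho$ by scaling.

**Definition 1.2** A mapping from $K$ to a Banach space is *strongly continuous* if it sends each sequence $x_k\rightharpoonup x$ to a sequence converging in norm to the image of $x$. A mapping $E:K\to2^Y$ is *closed* if its graph is norm closed. It is *demiclosed* if $x_k\rightharpoonup x$, $w_k\in E(x_k)$ and $w_k\to w$ imply $w\in E(x)$.

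The existence proof rests on two textbook theorems (see [4, Chapter V]).

**Theorem 1.1** (Brouwer) A continuous self-mapping of the convex hull of a nonempty finite subset of $X$ has a fixed point.

**Theorem 1.2** (Eberlein–Šmulian) A subset of a Banach space is weakly compact if and only if it is weakly sequentially compact.

For a Galerkin cone and a mapping $E:K\to2^Y$, we allow either of two settings:

**(A)** $X$ is reflexive, $T$ and $g$ are strongly continuous, and $E$ is demiclosed.

**(B)** $K=\bigcup_nK_n$, $T$ and $g$ are continuous, and $E$ is closed.

Setting (A) covers the first column of the table, and (B) covers its first row. The next lemma serves only to treat them together.

**Lemma 1.1** In either setting, every $K\cap B_\rho$ is weakly compact, $T$ and $g$ are strongly continuous, and $E$ is demiclosed.

**Proof** In (A), $K\cap B_\rho$ is a closed bounded convex subset of a reflexive space, hence weakly compact.

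In (B), the compact sets $K_n\cap B_n$ cover the complete metric space $K$. By Baire's theorem, one of them contains a neighbourhood in $K$ of some point $a$, and hence a set $a+(K\cap B_\varepsilon)$. So every $K\cap B_\rho$ is compact. Weakly convergent sequences in $K$ are bounded and therefore converge in norm, which gives the other assertions. ∎

## 2 From (VVI) to (VICP)

The following implications are contained in [6, Section 2]. We include their proof.

**Proposition 2.1** Every solution of (WVVI) solves (WVICP), and every solution of (SVVI) solves (SVICP).

**Proof** Let $f(x,y)\in E(x)$ for all $y\in K$, where $E=W$ or $E=C$. The choices $y=0$ and $y=g(x)+z$ give
$$-\langle T(x),g(x)\rangle\in E(x),\qquad \langle T(x),z\rangle\in E(x)\quad\text{for all }z\in K.$$
For $E=W$ this is (WVICP). For $E=C$, taking $z=g(x)$ gives $\langle T(x),g(x)\rangle\in C(x)\cap(-C(x))=\{0\}$, so (SVICP) holds. ∎

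## 3 Solutions of (WVVI) and (SVVI)

**Theorem 3.1** Let $K(K_n)_{n\in\mathbb N}$ be a Galerkin cone, let $E:K\to2^Y$, and put
$$S(x)=\{y\in K:f(x,y)\notin E(x)\}.$$
Assume that

(i) (A) or (B) holds;

(ii) $x\notin\operatorname{Co}S(x)$ for all $x\in K$;

(iii) there are $n_0\in\mathbb N$ and $r>0$ such that, whenever $n\ge n_0$, $x\in K_n$ and $\|x\|\ge r$, the set $S(x)$ contains some $v_x\in K_n$ with $\|v_x\|<r$.

Then $S(\bar x)=\emptyset$ for some $\bar x\in K\cap B_r$.

**Proof** For $y\in K$, let $F(y)=\{x\in K:y\notin S(x)\}$. By (ii), $y\in F(y)$. By Lemma 1.1, $x_k\rightharpoonup x$ implies $f(x_k,y)\to f(x,y)$, and $E$ is demiclosed. Hence $F(y)$ is weakly sequentially closed. In particular it is norm closed, and $F(y)\cap B_r$ is weakly compact by Lemma 1.1 and Theorem 1.2.

Suppose that $S(x)\ne\emptyset$ for all $x\in K\cap B_r$. Since $E(x)$ is closed, each such $S(x)$ is open in $K$, so it meets $\bigcup_nK_n$. Thus the weakly compact sets $F(y)\cap B_r$, $y\in\bigcup_nK_n$, have empty intersection. Consequently there are $y_1,\dots,y_m\in\bigcup_nK_n$ with
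$$B_r\cap F(y_1)\cap\dots\cap F(y_m)=\emptyset .$$

Choose $n\ge n_0$ and $R\ge r$ so that the compact convex set $D=K_n\cap B_R$ contains all the $y_i$. Every $x\in D$ lies outside $F(z)$ for some $z\in D$: take a suitable $y_i$ if $\|x\|\le r$, and $v_x$ otherwise. By compactness, finitely many points $z_1,\dots,z_l\in D$ suffice. So the continuous functions $d_j(x)=\operatorname{dist}(x,F(z_j))$ have a positive sum on $D$, and
$$\Phi(x)=\frac{\sum_j d_j(x)z_j}{\sum_j d_j(x)}$$
maps $\operatorname{Co}\{z_1,\dots,z_l\}\subseteq D$ continuously into itself. If $d_j(x)>0$, then $z_j\in S(x)$. Hence $\Phi(x)\in\operatorname{Co}S(x)$, and the fixed point given by Theorem 1.1 contradicts (ii). ∎

## 4 Solutions of (WVICP) and (SVICP)

**Theorem 4.1** (cf. [6, Theorem 4.2]) Let $K(K_n)_{n\in\mathbb N}$ be a Galerkin cone. Assume that

(i) (A) or (B) holds with $E=W$;

(ii) $f(x,x)\in C(x)$ for all $x\in K$;

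(iii) there are $n_0\in\mathbb N$ and $r>0$ such that, whenever $n\ge n_0$, $x\in K_n$ and $\|x\|\ge r$, some $v_x\in K_n$ with $\|v_x\|<r$ satisfies $f(x,v_x)\in-\operatorname{int}C(x)$.

Then (WVICP) has a solution $\bar x$ with $\|\bar x\|\le r$.

**Proof** The set $S(x)=\{y\in K:f(x,y)\in-\operatorname{int}C(x)\}$ is convex, because $f(x,\cdot)$ is affine. It omits $x$ by (ii), since pointedness and $Y\ne\{0\}$ give $C(x)\cap(-\operatorname{int}C(x))=\emptyset$. Apply Theorem 3.1 and Proposition 2.1. ∎

**Theorem 4.2** (cf. [6, Theorem 5.2]) Let $K(K_n)_{n\in\mathbb N}$ be a Galerkin cone. Assume that

(i) (A) or (B) holds with $E=C$;

(ii) there is $h:K\times K\to Y$ such that, for all $x,y\in K$,

- (a) $h(x,x)\in C(x)$,
- (b) $h(x,y)\in C(x)$ implies $f(x,y)-h(x,y)\in C(x)$,
- (c) $H(x)=\{z\in K:h(x,z)\notin C(x)\}$ is convex;

(iii) there are $n_0\in\mathbb N$ and $r>0$ such that, whenever $n\ge n_0$, $x\in K_n$ and $\|x\|\ge r$, some $v_x\in K_n$ with $\|v_x\|<r$ satisfies $f(x,v_x)\notin C(x)$.

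Then (SVICP) has a solution $\bar x$ with $\|\bar x\|\le r$.

**Proof** If $y\in K\setminus H(x)$, then (b) gives $f(x,y)\in C(x)+C(x)=C(x)$. Thus $S(x)\subseteq H(x)$. The set $H(x)$ is convex by (c) and omits $x$ by (a). Apply Theorem 3.1 and Proposition 2.1. ∎

**Remark 4.1** In setting (B), $\bar x$ belongs to some $K_n$ with $n\ge n_0$, so $S(\bar x)=\emptyset$ and (iii) force $\|\bar x\|<r$. Taking $K_n=K$ therefore also gives the results on locally compact cones [6, Theorems 4.1 and 5.1].

**Remark 4.2** Theorem 4.1 in turn implies Brouwer's theorem. Let $\varphi$ be a continuous self-mapping of the unit ball of $\mathbb R^m$, and let $\pi$ be the radial retraction onto that ball. Take $K=K_n=\mathbb R^m$, $Y=\mathbb R$, $C(x)=[0,+\infty)$, $g(x)=x$, $T(x)=x-\varphi(\pi x)$, $r=2$ and $v_x=0$. A solution has $T(\bar x)=0$, so it is a fixed point of $\varphi$.

## 5 An Example on the Closedness Assumption

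We show that "demiclosed" cannot be weakened to "closed" in (A), for either Theorem 4.1 or Theorem 4.2.

**Example 5.1** Let $X=Y=\mathbb R\times\mathbb R\times\ell^2\times\ell^2$ with its Hilbert norm. Write points as $x=(t,s,p,u)$ and inner products with a dot.

(I) *The Galerkin cone.* Put
$$K=\{x:t\ge0,\ s\ge\|(p,u)\|\},\qquad K_n=K\cap L_n,$$
$$L_n=\{x:p_k=u_k=0\text{ for }k>n,\ t=p_1+\dots+p_n\}.$$
The cone $K$ is pointed, closed and convex, with nonempty interior. The finite-dimensional subspaces $L_n$ increase, and their union is dense in $X$. Indeed, if $p$ and $u$ have finite support, append to $p$ a block of $m$ entries equal to $(t-\sum_kp_k)/m$. The new point lies in some $L_n$, at distance $|t-\sum_kp_k|/\sqrt m$ from the old one. Since $K$ is the closure of its interior, $K(K_n)_{n\in\mathbb N}$ is a Galerkin cone.

(II) *The mappings $g$ and $v$.* We use a variant of Kakutani's shift [8] on $\ell^2$:
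$$\kappa(u)=\frac{((1-\|u\|)^+,u_1,u_2,\dots)}{\max\{1,\|u\|\}}.$$
It is continuous and $\|\kappa(u)\|\le1$. It has no fixed point, since such a point would have all its entries equal to $1-\|u\|$, which is impossible in $\ell^2$. For $x\in K$, define
$$\chi_k(x)=\min\{1,\ |t-p_1-\dots-p_k|+(3-\|x\|)^+\},$$
$$z(x)=\big(\chi_k(x)\,\kappa_k((1+t)u)\big)_{k\ge1},$$
$$g(x)=(1+t,0,0,0),\qquad v(x)=(0,1,0,z(x)).$$
By dominated convergence $z$ is continuous, and $\|z(x)\|\le1$. Thus $v(x)\in K$ and $\|v(x)\|<3$. The mapping $g:K\to K$ is strongly continuous. If $x\in K_n$ and $\|x\|\ge3$, then $\chi_k(x)=0$ for $k\ge n$. Hence
$$x\in K_n,\ \|x\|\ge3\quad\Longrightarrow\quad v(x)\in K_n.\tag{5.1}$$

(III) *A separating vector.* Suppressing the argument $x\in K$, put
$$\alpha=(1+t)s-1,\qquad q=u-sz,\qquad \eta=\frac{\alpha^2+\|p\|^2+\|q\|^2}{1+s},$$
$$\beta=(1+t)\alpha-\eta-q\cdot z,\qquad a=(\alpha,\beta,p,q).$$
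All of these are norm continuous in $x$.

We claim that $\eta>0$. Otherwise $s=1/(1+t)$, $p=0$ and $(1+t)u=z$. Then either $t\ge1$ or $\|x\|\le\sqrt3$, and in both cases $\chi_k(x)=1$ for every $k$. So $(1+t)u$ is a fixed point of $\kappa$, which is impossible.

Direct calculation gives $a\cdot(g-v)=(1+t)\alpha-\beta-q\cdot z=\eta$ and
$$a\cdot(x-g)=-\alpha+s\beta+\|p\|^2+q\cdot u=\alpha^2+\|p\|^2+\|q\|^2-s\eta=\eta.$$
Therefore
$$a\cdot(x-g)=a\cdot(g-v)=\eta>0\qquad\text{for all }x\in K.\tag{5.2}$$

(IV) *The weak problem.* Let $T(x)$ be the identity, and put
$$\varepsilon=\frac{\eta}{1+\|x\|+\|g\|+\|v\|},\qquad C(x)=\{y:a\cdot y\ge\varepsilon\|y\|\}.$$
This is a pointed closed convex cone. The continuous concave function $y\mapsto a\cdot y-\varepsilon\|y\|$ is positive at $x-g$ and at $g-v$, by (5.2). Hence
$$\operatorname{int}C(x)=\{y:a\cdot y>\varepsilon\|y\|\},$$
and this set contains both vectors. The graph of $W$ is $\{(x,y):-a\cdot y\le\varepsilon\|y\|\}$, so $W$ is closed. In view of (5.1), conditions (ii) and (iii) of Theorem 4.1 hold with $n_0=1$, $r=3$ and $v_x=v(x)$.

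A solution $x$ of (WVICP) would satisfy $a\cdot g\le\varepsilon\|g\|$ and, on taking $y=v$, also $-a\cdot v\le\varepsilon\|v\|$. Adding these gives $\eta\le\varepsilon(\|g\|+\|v\|)<\eta$. So (WVICP) has no solution.

(V) *The strong problem.* For $y=(t',s',p',u')$, now put
$$\langle T(x),y\rangle=(\alpha t',s',p',u'),$$
$$C(x)=\{y:\ t'+\beta s'+p\cdot p'+q\cdot u'\ge0,\ \ s'\ge\|(p',u')\|\}.$$
The mapping $T$ is strongly continuous, since $\alpha$ depends only on $t$ and $s$. Each $C(x)$ is the preimage of $K$ under a continuous linear automorphism of $X$, so it is a pointed closed convex cone with nonempty interior. Continuity of the coefficients shows that $C$ is closed. For $x,y\in K$,
$$f(x,y)\in C(x)\iff a\cdot(y-g)\ge0.$$
By (5.2), condition (ii) of Theorem 4.2 holds with $h=f$, and $f(x,v(x))\notin C(x)$ for every $x\in K$. Together with (5.1), this gives condition (iii) with $n_0=1$ and $r=3$.

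A solution $x$ of (SVICP) would satisfy $f(x,v(x))=\langle T(x),v(x)\rangle\in C(x)$. So (SVICP) has no solution either.
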